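# Lower bounds for symmetric iterative schemes for matrix scaling and perfect matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linial, Samorodnitsky and Wigderson decide bipartite perfect matching by repeated scaling, and ask for a parallel iteration that would finish in polylogarithmically many rounds. We show that there is none among schemes that treat the vertices symmetrically, keep their data on the vertices and edges, and update it by linear algebra. If an iteration may solve any number of linear systems exactly, $\Omega(n^{1/4})$ iterations are needed. If it may also compute leverage scores, determinants and spectra, and single out one vertex, $2^{\Omega(\sqrt{\log n})}$ iterations are needed. Both bounds are unconditional and allow arbitrary update rules.

## 1 Introduction

### 1.1 Perfect matchings by iteration

**Background:** Let $A$ be an $n\times n$ matrix with $0,1$ entries, viewed also as a bipartite graph with $m$ edges. Linial, Samorodnitsky and Wigderson [16] showed that $O(n^2\log n)$ rounds of normalizing rows and columns reveal whether this graph has a perfect matching. One such round is easy to carry out in parallel. They proposed to look for a better round, still parallel, of which polylogarithmically many would suffice.

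Much stronger rounds are known. The scaling algorithms of [2, 7] take Newton-type steps. Interior point methods solve a Laplacian system in each step. They need $\tilde O(\sqrt m)$ steps for matching [11], or $\tilde O(\sqrt n)$ if the barrier is reweighted by leverage scores [14]. Mądry [18] uses $\tilde O(m^{3/7})$ electrical flows. All these counts are polynomial.

Progress on the parallel complexity came from algebra instead. It led from Lovász's randomized test [17], through quasi-NC [8], to the recent NC algorithm [6]. These algorithms substitute different numbers for different edges. An iterative method typically applies one rule everywhere, and can tell two edges apart only by the numbers it has computed on them.

**Our results:** We show that linear-algebraic iterations of this symmetric kind cannot reach a polylogarithmic count, whatever the rule.

A *scheme* keeps arbitrary data on the vertices and edges. In each iteration it forms matrices from these data, does linear algebra with them, and updates the data by an arbitrary function.

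A *solver scheme* uses vectors, such as solutions of linear systems. This covers row and column normalization, Newton steps, electrical flows, and interior point steps for any separable barrier, with any step length and any reweighting computed from such vectors.

A *matrix scheme* may also read entries of inverses, hence leverage scores, and may use determinants and eigenvalues. It may also mark one vertex per iteration. Section 2 has the exact definitions.

**Theorem 1.1:** *A solver scheme that decides whether an $n\times n$ matrix with $0,1$ entries has positive permanent needs $\Omega(n^{1/4})$ iterations in the worst case.*

**Theorem 1.2:** *A matrix scheme for the same problem needs $2^{\Omega(\sqrt{\log n})}$ iterations in the worst case.*

**Corollary 1.3:** *The same bounds hold, for the same two kinds of schemes, for scaling a $0,1$ matrix of positive permanent to unit row sums and column sums $c_j$ with $\sum_j(c_j-1)^2<1/n$.*

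Some restriction of this kind is necessary: with independent random numbers on the edges, one determinant decides the problem [17]. The theorems do not cover such randomization, large-scale combinatorial tie-breaking, or algorithms that keep data on all pairs of vertices between iterations.

### 1.2 Lower bounds under symmetry

**Background:** Known iteration bounds in optimization concern particular methods. He [13] treats the Newton-type methods of [2, 7]. Allamigeon, Gaubert and Vandame [1] treat path following with any self-concordant barrier, on linear programs with very large coefficients. I know of no earlier superpolylogarithmic bound for matching that permits exact linear solves and an arbitrary update rule.

The normalization algorithm of [16] is itself symmetric, and bipartite matching is definable in fixed-point logic with counting [4]. So symmetry does not make the problem unsolvable, and only the number of iterations is at issue. Round lower bounds for the Weisfeiler–Leman algorithm [9, 12] concern distinguishing graphs, and grew out of the construction of Cai, Fürer and Immerman [5]. Our matrix iteration resembles the walk refinement of [15], with the result kept only on vertices and edges.

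**Our approach:** Both proofs use a gadget that forces almost all flow out through one exit, while any linear signal reaches all exits equally. It is modeled on the obstacle to oblivious routing in directed graphs found in [3]. A scheme spends one iteration getting past it.

The gadget spreads the flow over a larger fraction of its layer, so simple chaining stops after logarithmically many copies. The main work is to force the flow to concentrate again without showing the scheme where. Sections 3 and 4 do this in two different ways. The hidden twist in Section 4 is in the manner of [5], and the orthogonal maps that conceal it are akin to Godsil–McKay switching [10].

## 2 Preliminaries

Let $\hat A$ be the $2n\times2n$ adjacency matrix of the graph of $A$. A *position* is an ordered pair $(u,v)$ of equal or adjacent vertices. A scheme keeps a *label*, an element of an arbitrary set, at each position. Initially the label of $(u,v)$ says only which of $u,v$ are rows. A matrix is *formed from the labels* if it vanishes outside the positions and its entry at each position is a real function of the label there.

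**Definition 2.1:** An *operation* turns a family $(M_\alpha)$ of real square matrices of a common size into a family $(P_\beta)$ of matrices of that size. It must commute with orthogonal changes of basis: replacing every $M_\alpha$ by $\Theta M_\alpha\Theta^{\mathsf T}$ replaces every $P_\beta$ by $\Theta P_\beta\Theta^{\mathsf T}$. The families may be infinite. The operation is *blockwise* if it acts on block diagonal families block by block. ∎

Sums, products, transposes, Moore–Penrose inverses, functions of symmetric matrices, and their compositions are blockwise. The map $M\mapsto\det(M)I$ is an operation that is not blockwise.

**Definition 2.2:** An iteration forms matrices $M_\alpha$ from the labels, applies an operation, and relabels.

- In a *solver iteration* the operation is blockwise. The new label of $(u,v)$ is a function of its old label and the entries of the vectors $P_\beta\mathbf 1$ at $u$ and $v$.
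- In a *matrix iteration* the operation is arbitrary and also receives the all-ones matrix $J$. The new label of $(u,v)$ is a function of its old label and the entries of the $P_\beta$ at $(u,u),(u,v),(v,u),(v,v)$. Afterwards one vertex may be *marked* with a unique label. It can be chosen by any function of the indexed list of diagonal labels.

All these functions and operations may depend on $n$, the iteration number, and the multiset of current labels. The answer is a function of the final multiset of labels. ∎

A right-hand side $b$ is available as $\operatorname{diag}(b)\mathbf 1$. Norms and exact line searches are functions of the multiset of labels. The leverage score of an edge is read from four entries of the pseudo-inverse of a Laplacian.

Consider one scheme running on two graphs with the same vertex set. Take a coloring of the vertices that separates rows from columns. We say that the runs *agree on the coloring* if:

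- the labels in both runs are given by one function of the colors of $u$ and $v$; and
- each pair of colors occurs equally often as a position in the two graphs.

In that case the multisets of labels are equal. Moreover, each $M_\alpha$ is a linear combination of the matrices $D_\gamma$ and $D_\gamma\hat AD_\delta$, with the same coefficients in both runs. Here $D_\gamma$ is the coordinate projection onto color $\gamma$.

A *network* is a layered acyclic digraph with sources in its first layer, sinks in its last, and an integer demand $F$. Its *bipartite graph* has a row and a column for each node. The row of $u$ is adjacent to the column of $u$, and to the column of $v$ for every arc $u\to v$. We add $F$ rows adjacent to the columns of all sources, and $F$ columns adjacent to the rows of all sinks.

**Lemma 2.3:** *This graph has a perfect matching iff the network has $F$ node-disjoint paths from sources to sinks.*

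**Proof:** Given the paths, match along them, and match the row of each unused node to its own column. Given a matching, start at an extra row, go to its matched column, pass to the row of the same node, and continue. By acyclicity this ends at an extra column. The $F$ resulting paths are disjoint. ∎

A coloring of the nodes induces one of the vertices: a vertex is colored by its side and the color of its node. The extra rows form one more class, as do the extra columns.

## 3 Solver schemes

### 3.1 The construction

Fix $T\ge2$, and put $N=3T+3$ and $F=2T+2$. The layers are

$$V_0,\quad X_1,Y_1,U_1,V_1,\quad\dots,\quad X_T,Y_T,U_T,V_T,$$

followed by a layer $[N]$ of sinks. Each $X_s$ and $Y_s$ is a copy of $[N]\times\mathbb Z_N^2$. Each $U_s$ and $V_s$ is a copy of $[N]\times\mathbb Z_N$.

The first coordinate $z$ of a node is its *track*. In period $s$, the tracks $z\le s$ are *closed* and the others are *open*. Track $s+1$ is the *lead*, and the other open tracks are *idle*. Track $N$ is always idle.

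The arcs of period $s$ are as follows.

1. Every node of track $z$ in $V_{s-1}$ points to every node of track $z$ in $X_s$, with one exception: the two lines $\{(s,i,0)\}_i$ and $\{(N,i,0)\}_i$ exchange their in-neighbors.
2. For every open track $d$, the node $(z,i,j)\in X_s$ points to $(\rho_d(z),i+d,j)\in Y_s$. Here $\rho_d$ interchanges $s+1$ and $d$ and fixes all other tracks.
3. The node $(z,i,j)\in Y_s$ points to $(z,i)\in U_s$ if $z$ is the lead, and to $(z,j)$ otherwise.
4. For every idle track $d$, the node $(z,i)\in U_s$ points to $(d,i)\in V_s$ if $z$ is idle, and to $(z,i+d)$ otherwise.

Finally, track $z$ of $V_T$ points to sink $z$. The sources are track 1 of $V_0$.

Call this network $\mathcal N^-$. The network $\mathcal N^+$ differs in one place: $(N,i,j)\in Y_T$ points to $(N,i)$. In both networks, the arcs between any two consecutive layers form a biregular graph.

Flow on track $s$ can leave it only through the exchanged line, and is then forced onto track $s+1$. Flow that misses the line stays on a closed track, which has just one sink.

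### 3.2 Theorems

**Theorem 3.1:** *(Paths) $\mathcal N^+$ has $F$ disjoint paths from sources to sinks, and $\mathcal N^-$ does not.*

**Theorem 3.2:** *(Number of iterations) For the first $T-1$ iterations, every solver scheme has the same multiset of labels on the bipartite graphs of $\mathcal N^+$ and $\mathcal N^-$.*

### 3.3 Proofs

**Proof: Of Theorem 3.1**

Suppose $N$ disjoint paths reach track $s$ of $V_{s-1}$. Extend them to the nodes $(N,i,0)\in X_s$.

If $s<T$, continue with $d=N$ to $(s+1,i,0)\in Y_s$, then to $(s+1,i)\in U_s$, and then by one fixed shift to track $s+1$ of $V_s$.

If $s=T$, continue with $d=T+1$, which stays on track $N$. In $\mathcal N^+$ the paths then reach distinct nodes of track $N$ in $U_T$. There are $N-T-1=F$ idle tracks, and rule 4 lets us send one path to each of their sinks.

In $\mathcal N^-$, delete the $T$ nodes $(N,0)\in U_s$. We claim that every remaining path from a source meets $V_s$ on a track $z\le s+1$. This holds for $s=0$. A path entering period $s$ on a track $z\le s$ stays on that track unless it moves to some $(N,i,0)\in X_s$. From there it either moves to the lead and stays there through $V_s$, or moves to some $(N,i',0)\in Y_s$, whose only successor was deleted. This proves the claim.

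So deleting also the sinks $1,\dots,T+1$ destroys all paths. We have deleted $2T+1<F$ nodes. ∎

**Proof: Of Theorem 3.2**

For $1\le t\le T$ define a coloring $\mathcal C_t$. Every node in the layers up to and including $X_t$ has its own color. A later node is colored by its layer and by $\min(z,t+1)$. Each pair of colors is joined by equally many arcs in the two networks.

Fix $t<T$. On each of $Y_t,U_t,V_t$, let $\xi$ be the function equal to $N-t-1$ on the lead, $-1$ on the idle tracks, and $0$ on the closed tracks. It has sum zero. Let $\mathcal M_t$ be the space of real functions on the nodes that are:

- arbitrary on the layers up to $X_t$;
- orthogonal to $\xi$ on each of $Y_t,U_t,V_t$;
- on $V_t$, such that the value at $(z,i)$ is the same for all idle $z$;
- constant on the classes of $\mathcal C_t$ in the layers after $V_t$.

**Lemma 3.3:** *$\mathcal M_t$ contains the constants and is invariant under the color projections of $\mathcal C_t$. It is also invariant under summing over in-neighbors and summing over out-neighbors. These two maps act on it in the same way in both networks.*

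**Proof:** The conditions are imposed layer by layer. In each of $Y_t,U_t,V_t$ the open tracks form one color class, and the conditions involve only that class. This gives the first assertion.

For the rest, take a function in $\mathcal M_t$ supported on one layer, and consider the pairs of consecutive layers.

*Up to $X_t$.* There is no condition to check.

*$X_t$ and $Y_t$.* A node of $X_t$ on an open track has one arc to the lead and $N-t-1$ arcs to idle tracks. A node on a closed track has all its arcs on that track. So $\xi$ sums to zero over every out-neighborhood, and every function pushed forward from $X_t$ is orthogonal to $\xi$. There is no condition in the backward direction.

*$Y_t$, $U_t$ and $V_t$.* These arcs preserve the lead, the union of the idle tracks, and the union of the closed tracks. By biregularity, both maps carry $\xi$ to a multiple of $\xi$. They are adjoint to each other, so both preserve orthogonality to $\xi$. By rule 4, a function pushed to $V_t$ does not depend on the idle track.

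*$V_t$ and $X_{t+1}$.* The two conditions on $V_t$ imply that all tracks $z>t$ have the same sum. The exchange in period $t+1$ involves two such tracks. So the forward image is constant on the classes of $\mathcal C_t$. In the backward direction, a function constant on these classes gives one that is constant on the open tracks of $V_t$, and this meets both conditions.

*Later layers.* In both networks the arcs are biregular and preserve $\min(z,t+1)$. So each map multiplies the class values by a degree, which is the same in both networks. This is the only part where the networks differ. ∎

The runs initially agree on $\mathcal C_1$. Suppose they agree on $\mathcal C_t$ with $t<T$.

Let $\hat{\mathcal M}$ consist of the functions on the bipartite graph whose row part and column part lie in $\mathcal M_t$, and which are constant on the extra rows and on the extra columns. The indicators of the sources and of the sinks lie in $\mathcal M_t$. So by the lemma, $\hat{\mathcal M}$ is invariant under the symmetric matrices $\hat A$ and $D_\gamma$, and their restrictions to it are the same for both graphs.

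Choose an orthonormal basis adapted to $\hat{\mathcal M}$. In it the family $(M_\alpha)$ is block diagonal, with the same first block in both runs. The operation is blockwise and $\mathbf 1\in\hat{\mathcal M}$. Hence each $P_\beta\mathbf 1$ lies in $\hat{\mathcal M}$ and is the same in both runs.

Functions in $\mathcal M_t$ are constant on the classes of $\mathcal C_{t+1}$. So after this iteration the runs agree on $\mathcal C_{t+1}$. ∎

## 4 Matrix schemes

The proof above controls only vectors. Entries of an inverse also depend on closed walks, so we now need gadgets with local symmetries.

### 4.1 The construction

We describe the network by a nondeterministic program on finite registers. A step replaces some registers by others according to a relation, and leaves the rest untouched. Each point between steps gives a layer, whose nodes are *all* assignments to the registers present there. The arcs are the permitted transitions.

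For each $k$ there is a linear code of dimension $k$, length $8k$ and distance at least $2k$ that contains the all-ones word. Indeed, start with that word and add basis vectors greedily. This is possible because

$$2^{k-1}\sum_{i<2k}\binom{8k}{i}<2^{k}\cdot2^{7k}.$$

Let $b$ be a multiple of 32. A *word* is a register with range $W=\mathbb F_2^b$. A *key* is an element of $E=W\times\mathbb F_2^{8b}$, and $\phi:E\to W$ is the first projection. Fix encodings of such codes,

$$C:W\to\mathbb F_2^{8b},\qquad C':E\to\mathbb F_2^d,\qquad d=72b,$$

and let $w_0$ be the element with $C(w_0)$ all ones. A *symbol* is an element of $\mathbb F_2^{32}$. Put $r=9+72\cdot32=2313$ and $c=r^2$.

A *lock* holds, for each $i\in[d]$, two queues $(i,0)$ and $(i,1)$ of $c$ symbols each. The $2c$ symbols at index $i$ are distinct.

**Lock.** Read $r$ words as a key $e$ (the first nine) and symbols $a_1,\dots,a_d$, each lying within one word. Replace them by any lock in which $a_i$ is the newest symbol of queue $(i,C'(e)_i)$ for all $i$.

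**Ask.** Create a register holding any key $e'$. For each $i$, advance queue $(i,C'(e')_i)$: drop its oldest symbol and add one different from the $2c$ symbols previously held at $i$.

**Filter.** For $\sigma\in\mathbb F_2^{8b}$, let $K_\sigma$ be the subspace $\{(w,\,C(w)\wedge\sigma):w\in W\}$ of $E$, where $\wedge$ is the coordinatewise product. The filter has three steps.

1. Replace $e'$ by the pair $(\sigma,\,e'+K_\sigma)$, for any $\sigma$.
2. Replace this pair by any element $g$ of the coset.
3. Replace $g$ by the word $\phi(g)+w_0$.

**$S_h$.** *Input:* $r$ words.

If $h=0$, discard all but the first word and return it. Otherwise:

1. Lock.
2. Repeat $c$ times: Ask, then Filter. This leaves $r^2$ words.
3. Split these into $r$ groups of $r$ words, and apply $S_{h-1}$ to each group in turn.
4. Apply $S_{h-1}$ to the $r$ results, in order.
5. Discard the lock and return the remaining word.

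The filter hides its output from linear algebra, but shortens its input. The lock makes up the loss. It lets the program guess the same key $c$ times, and a wrong guess leaves some of the $a_i$ stranded in their queues.

The program $S_h$ has $\Lambda=2^{O(h)}$ steps, independently of $b$. Choose $b=O(h)$ with $2^b\ge4\Lambda$. At any point there are $O(h)$ registers of $O(b)$ bits. Let $F=2^{O(h^2)}$ be the size of the largest layer. Let $\mathcal N$ be the network of $S_h$, with the all-zero input as its source and the zero output as its sink.

Each register has a *time*. The input words have time 0. A lock that reads words of time $t$ has time $t+1$, as do all registers created by its Ask and Filter steps. By induction, the inputs of a call have a common time, and $S_h$ increases it by $T=2^h-1$.

The *spine* of a call with $h>0$ consists of its lock, the spine of the first call in line 3, and the spine of the call in line 4. The spine of the whole program has one lock of each time $\tau\in[T]$. Fix $\theta\in W\setminus\{0\}$. The network $\mathcal N_\tau$ is obtained by letting the spine lock of time $\tau$ add $\theta$ to its first word before reading it.

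A run from the source is *honest* if every Ask chooses $e'=e$ and every filter chooses $g=e'+(w_0,\sigma)$. An honest filter outputs $\phi(e)$, the first word as read by its lock. So in honest runs all words have predetermined values. The output is $0$ in $\mathcal N$ and $\theta$ in $\mathcal N_\tau$.

Let $H_\ell$ be the set of nodes in layer $\ell$ visited by honest runs. Its size is the same in all these networks. Replace every node of layer $\ell$ by $\lceil F/|H_\ell|\rceil$ copies, joining all copies of adjacent nodes. Let $G$ and $G_\tau$ be the resulting bipartite graphs, with demand $F$. They have the same $2^{O(h^2)}$ vertices.

### 4.2 Theorems

**Theorem 4.1:** *(Paths) $G$ has a perfect matching, and no $G_\tau$ has one.*

For a set $Z$ of times, the *$Z$-color* of a node consists of its layer, the value of $\sigma$ if present, and the contents of its registers with times in $Z$. Let $Z^+$ be the set of times within distance 1 of $Z$.

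**Theorem 4.2:** *(Symmetry) Let $0,T\in Z$ and $\tau-1,\tau\notin Z^+$. Let $o$ be a node or arc of $\mathcal N$ or $\mathcal N_\tau$, and let $o'$ be one of $\mathcal N$ with the same $Z^+$-colors. Then there is an orthogonal map of the functions on the nodes that:*

1. *fixes the constants and commutes with the $Z$-color projections;*
2. *carries the adjacency matrix of the network of $o$ to that of $\mathcal N$;*
3. *carries the indicator of each node of $o$ to that of the corresponding node of $o'$.*

**Theorem 4.3:** *(Number of iterations) There is a constant $\kappa>0$ with the following property. For every matrix scheme and every integer $1\le t\le\kappa\sqrt{T/h}$, there is a $\tau$ such that the scheme has the same multiset of labels on $G$ and $G_\tau$ for the first $t$ iterations.*

### 4.3 Proofs

**Proof: Of Theorem 4.1**

Take an honest run whose remaining choices are uniform and independent. The registers present at any point are independent, and each is uniform on its set of honest values.

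For a lock, this follows from invariance under relabelings of the symbols at index $i$ that fix $a_i$. After $j<c$ Asks, its honest values are those in which each $a_i$ is in place $j+1$ of queue $(i,C'(e)_i)$. After $c$ Asks, they are those in which no $a_i$ occurs at index $i$. The relabelings are transitive on each of these sets.

So the run is uniform on $H_\ell$. Multiplying its distribution by $F$ gives a flow of value $F$ in $\mathcal N$ within the node capacities $\lceil F/|H_\ell|\rceil$. By integrality of flows and Lemma 2.3, $G$ has a perfect matching.

In $\mathcal N_\tau$, every path to the sink is dishonest. Consider its first dishonest step.

*Suppose it is in a filter.* Then $g=e+(w,C(w)\wedge\sigma)$ with $w\ne w_0$. The codeword $C(w)$ has at least $2b$ zeros. So there are at most $2^b2^{6b}$ such values of $g$, against $2^{8b}$ honest ones. All other registers have honest values. Hence the path meets a fixed set of at most $2^{-b}|H_\ell|$ nodes in this layer.

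*Suppose it is an Ask.* Look at the layer just before its lock is discarded. It holds this lock, one word, and the registers from outside the call, which still have honest values.

The codewords $C'(e')$ and $C'(e)$ differ in at least $d/4$ indices $i$. At each of them the queue containing $a_i$ has been advanced fewer than $c$ times, so $a_i$ is still present. At one index, the ratio of the number of states containing $a_i$ to the number avoiding it is $2c/(2^{32}-2c)<2^{-8}$. Hence the path meets a fixed set in this layer of size at most

$$2^b\cdot2^d\cdot(2^{-8})^{d/4}\,|H_\ell|\le2^{-b}|H_\ell|.$$

A node of layer $\ell$ has at most $2F/|H_\ell|$ copies. So at most $\Lambda\cdot2^{-b}\cdot2F\le F/2$ copies meet all paths, and Lemma 2.3 applies. ∎

**Proof: Of Theorem 4.2**

A *switching* assigns to each register an orthogonal map of the functions on its range. We require these maps to fix constants, to preserve $\sigma$, and to *respect* every step. The last condition means that the $0,1$ matrix of the step intertwines the maps on the registers before it with the maps on those after it.

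Taking tensor products in each layer gives an orthogonal map that commutes with the adjacency matrix of $\mathcal N$. It has property 1 if the switching is the identity on all registers with times in $Z$.

The basic observation is that a filter can *absorb* any permutation $\pi$ of its output. Among the functions of $g$, consider those that depend only on the output $\phi(g)+w_0$. Let $\Theta_\pi$ act on them by $\pi$, and as the identity on their orthogonal complement.

A coset of $K_\sigma$ contains exactly one element with each output. So the projection of its indicator onto this subspace is constant, and $\Theta_\pi$ fixes the indicator. Therefore acting by $\pi$ on the output word and by $\Theta_\pi$ on $g$ respects the filter, with no change to earlier registers.

This gives three kinds of switchings. Below, $L$ is a lock of time $s\ge2$.

- $\mathrm{Rel}_L$ permutes the symbols at each index $i$, both in $L$ and in its input words. The permutation of each input word is absorbed by the filter that produced it.
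- $\mathrm{Key}_L(x)$, for $x\in E$, adds $x$ to the input key, again with absorption. It interchanges the two queues at each $i$ with $C'(x)_i=1$. It adds $x$ to every $e'$ and every coset belonging to $L$. On each $g$ belonging to $L$ it acts by translation by $x$, followed by $\Theta_\pi$ with $\pi$ the translation by $\phi(x)$. The output words of these filters are unchanged.
- $\mathrm{Add}_w(v)$ adds $v$ to a word $w$ whose time is in $[1,T-1]$, and changes no other word. If $w$ is eventually discarded, absorption is all that is needed. If $w$ is read by a lock $L'$, this is a special case of $\mathrm{Rel}_{L'}$ or $\mathrm{Key}_{L'}$.

The first two act only on times $s-1$ and $s$. The third acts only on the time of $w$ and the next time. All three act by permutations, except on the $g$ registers indicated.

*Suppose $o$ lies in $\mathcal N$.* We move it to $o'$ in three stages.

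1. A node or arc involves at most one current key: $e$ in a Lock step, or $e'$, or $g$, or otherwise a representative of a coset. If the keys of $o$ and $o'$ differ by $x$, apply $\mathrm{Key}_L(x)$ for the lock $L$ concerned. If $g$ is present, compose with $\mathrm{Add}_w(\phi(x))$, where $w$ is the word that $g$ produces. The two maps $\Theta_\pi$ then cancel, and $g$ is simply translated.
2. For each lock $L$ present, align its symbols by $\mathrm{Rel}_L$. This is possible because each index involves $2c$ distinct symbols, or $2c+1$ in an Ask step. In a Lock step this also aligns the input symbols.
3. Align each remaining word $w$ by $\mathrm{Add}_w$.

These moves act by permutations on the one or two layers of $o$. Indeed, apart from the $g$ treated in stage 1, every $g$ register on which they act lies strictly before or strictly after these layers. No move disturbs what has already been aligned.

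A move is needed only on account of a register where $o$ and $o'$ differ. Its time is outside $Z^+$, and the move acts only on times within distance 1 of it. So the product of the moves is the identity on the times in $Z$, as required.

*Suppose $o$ lies in $\mathcal N_\tau$.* Let $L$ be the twisted lock. Split $\mathrm{Key}_L((\theta,0))$ into its part on time $\tau-1$ and its part on time $\tau$. Each part alone turns the twisted Lock step into the untwisted one, respects all other steps, and preserves $Z^+$-colors.

The first part is a permutation on every layer except one, which contains the $g$ that produces the first input of $L$. The second part is the identity on that layer and on its neighbors. So one of the two carries $o$ to a node or arc of $\mathcal N$ with the same $Z^+$-colors. The previous case finishes the proof. ∎

**Proof: Of Theorem 4.3**

Run the scheme on $G$. Put $Z_0=\{0,T\}$. Let $Z_{j+1}$ consist of $Z_j^+$ and the times of the registers in the node of the vertex marked in iteration $j+1$, if there is one.

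Then $Z_t$ is a union of $O(ht)$ intervals of length at most $2t+1$. If $\kappa$ is small enough, there is a $\tau\in[T]$ with $\tau-1,\tau\notin Z_t$.

Color a vertex at stage $j$ by its side and the $Z_j$-color of its node, giving individual colors to the vertices marked so far. Adding $\theta$ to the twisted word is a color-preserving bijection between the twisted and untwisted arcs. So each pair of colors occurs equally often in $G$ and $G_\tau$. We show by induction that after $j$ iterations the runs agree on this coloring. This is clear for $j=0$.

Assume it for some $j<t$. Take a position of $G$ or $G_\tau$ and a position of $G$ whose endpoints have the same sides, $Z_j^+$-colors and marks. Apply Theorem 4.2 with $Z=Z_j$ to their nodes or arcs. (If only extra vertices are involved, apply it to the source.) Let the resulting map act in the same way on rows, on columns and on each copy, and as the identity on the extra vertices.

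By property 1, this map fixes the indicator of every $Z_j$-color class. So it fixes the source and the sink, and is the identity on every layer that contains a marked vertex.

Compose it with a permutation of unmarked copies and unmarked extra vertices. We obtain an orthogonal map that carries the first position to the second, fixes $J$, and carries the matrices $M_\alpha$ of the first run to those of the second. By Definition 2.1, the two positions read the same entries and receive the same new label.

In particular the lists of diagonal labels are equal in the two runs, so the same vertex is marked in both. This completes the induction. ∎

## 5 Perfect matchings and scaling

The graphs of Section 3 have $O(T^4)$ vertices, and those of Section 4 have $2^{O(h^2)}$. Given a large $n$, take the largest $T$ or $h$ that fits, and pad both matrices with an identity block. The proofs are unaffected if the added vertices receive individual colors.

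Theorems 3.1 and 3.2 now give Theorem 1.1, since $T=\Omega(n^{1/4})$. Theorems 4.1 and 4.3 give Theorem 1.2, since $h=\Omega(\sqrt{\log n})$.

For Corollary 1.3 we use Lemma 5.2 of [16]: a nonnegative $n\times n$ matrix with unit row sums and column sums satisfying $\sum_j(c_j-1)^2<1/n$ has positive permanent.

Suppose that on our graph with a perfect matching, a scheme holds such a matrix on the edges too early. One more iteration writes its entries, row sums and column sums into the labels. The multiset of labels then shows that the matrix has the stated properties. The graph without a perfect matching has the same multiset, so it supports such a matrix as well. This contradicts the lemma.

The argument applies to any weights on the edges, whether or not they come from a diagonal scaling.

## 6 Conclusions

For solver schemes the number of iterations is polynomial, but the right exponent is unknown. For matrix schemes the proof gives only a superpolylogarithmic bound, and a polynomial one remains open.

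Both proofs use the fact that labels on non-adjacent pairs are forgotten between iterations. If they are kept, the question becomes whether polylogarithmically many rounds of the Weisfeiler–Leman algorithm of fixed dimension determine the existence of a perfect matching. The present constructions do not answer it.
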